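# What Least-Squares Policy Iteration Learns for Linear Stochastic Systems Without Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic least-squares-based policy iteration of Pang and Jiang learns a near-optimal controller for a linear system with multiplicative noise from one trajectory, provided that the stationary state has four moments. An admissible initial gain does not guarantee this. We show that the assumption is necessary and sufficient for almost sure consistency of the least-squares step. For generic systems of any order, we then describe the failure in terms of the tail index $\alpha$ of the data. If $3<\alpha<4$, the estimation error remains of order one. If $2<\alpha<3$, it grows like $T^{3/\alpha-1}$ with the trajectory length $T$. In the latter case, for a single input, the first policy improvement asymptotically halves the value of the closed-loop characteristic polynomial at $s=1$, whatever the cost. A scalar example started at its optimal gain has, with probability tending to one, no admissible iterate afterwards.

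## I. Introduction

Policy iteration solves the optimal stationary control problem for linear systems with state- and control-dependent noise when the model is known. Pang and Jiang [1] made it model-free. Their optimistic least-squares-based policy iteration (OLSbPI) records one trajectory under an admissible gain, perturbed by Ornstein–Uhlenbeck exploration noise, and fits the Hamiltonian by least squares. They prove convergence when the stationary state has a finite fourth moment.

That condition is automatic for additive noise. Multiplicative noise, however, produces power-law tails [2], and admissibility only forces the tail index $\alpha$ to exceed two. This paper asks what OLSbPI learns in the gap between two and four moments. The answer has three parts.

Firstly, the condition of [1] is sharp for every system (Theorem 1). Without it, the estimate converges to the true value with probability zero. Secondly, there is another threshold at $\alpha=3$ (Theorem 2). Below it the error diverges, and its leading term has a shape set by the correlation between the state and the exploration noise. Thirdly, policy improvement is insensitive to the scale of the Hamiltonian, so this random, divergent error has deterministic consequences for the learned gains (Theorems 3–5).

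Earlier work on learning under multiplicative noise gives sufficient conditions for success. For example, [3] averages independent rollouts, and the recent single-trajectory method of [4] assumes twelve moments. The closest negative results come from time series analysis. Davis and Mikosch [5] showed that sample autocorrelations of heavy-tailed ARCH processes have random limits, and Kim and Meddahi [6] obtained such limits for least-squares autoregressions of variance processes. The use of Itô's formula to analyze the least-squares slope of a heavy-tailed scalar diffusion belongs to that literature [6], [7], and the scalar constant in Theorem 2(i) is an instance of it. Those works treat uncontrolled series. To our knowledge, the exact criterion for all linear systems, the threshold at three, and the consequences for control are new.

Section II states the problem. Section III analyzes the least-squares step, and Section IV the gains. Section V gives an example and Section VI concludes. The longer proofs are in the appendices.

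**Notations.** $\mathbb S^n$ is the space of real symmetric matrices, and $|\cdot|$ is the Euclidean, Frobenius or induced norm. We write $\mu(f)=\int f\,d\mu$. The positive constants $c$ and $\kappa$ may change from line to line. $O_p$ and $o_p$ denote orders in probability as $T\to\infty$. A *limit point* of a random family is a limit in law along some sequence $T\to\infty$.

## II. Problem Formulation and Preliminaries

The system of [1] is
$$dx=(Ax+Bu)dt+\sum_jD_jx\,dw_{1,j}+\sum_kF_ku\,dw_{2,k}+C\,dw_3,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, independent Brownian motions, and $(A,B)$ controllable. The running cost is $r=x^\top Qx+u^\top Ru$, where $Q,R>0$. A gain $K$ is *admissible* if $u=-Kx$ is mean-square stabilizing. Let $K^*$ be the optimal gain, $P^*$ its cost matrix, and
$$G(P)=\begin{bmatrix}Q+A^\top P+PA+\sum_jD_j^\top PD_j&PB\\B^\top P&R+\sum_kF_k^\top PF_k\end{bmatrix}.$$

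Data are collected on $[0,T]$ with $u=-K_1x+\nu$, from any fixed initial state. The process $v=(x,\nu)$ obeys
$$dx=(A_1x+B\nu)dt+\sum_{l=1}^q(H_lx+E_l\nu)d\omega_l+C\,dw_3,\qquad d\nu=-\nu\,dt+\sigma_u\,dw_4.\tag{1}$$
Here $\sigma_u>0$, $A_1=A-BK_1$, $\omega=(w_1,w_2)$, and each $(H_l,E_l)$ is $(D_j,0)$ or $(-F_kK_1,F_k)$. Let $\mathscr G$ be the generator of (1). As in [1], the following is assumed throughout.

**Assumption 1.** $CC^\top>0$ and $K_1$ is admissible.

Thus $\mathcal LP=A_1^\top P+PA_1+\sum_lH_l^\top PH_l$ is a Hurwitz operator on $\mathbb S^n$. Put $Q_1=Q+K_1^\top RK_1$ and $P_1=-\mathcal L^{-1}Q_1>0$.

Let $g_P(x,\nu)$ be the quadratic form of $G(P)$ at $(x,u)$, where $u=\nu-K_1x$. Then $g_P(x,0)=x^\top(\mathcal LP+Q_1)x$, and
$$d(x^\top Px)+r\,dt=\big(g_P+\operatorname{tr}(C^\top PC)\big)dt+dM^P,$$
where $M^P$ is the martingale part of $x^\top Px$. Algorithm 1 of [1] can be written as follows.

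**Procedure 1 (OLSbPI).**

1. For $P\in\mathbb S^n$, find the polynomial $\hat p$ in $v$ of degree at most two such that $\int_0^Tf\hat p\,dt=\int_0^Tf\,[d(x^\top Px)+r\,dt]$ for all polynomials $f$ of degree at most two. Let $\hat g_P$ be its homogeneous quadratic part, with matrix $\hat G_T(P)$ in the variables $(x,u)$. Set $\hat K_1=K_1$ and $i=1$.
2. (Policy evaluation) Solve $\dot P=[I,-\hat K_i^\top]\hat G_T(P)[I,-\hat K_i^\top]^\top$ with $P(0)=0$, and set $\hat P_i=P(s_f)$.
3. (Policy improvement) Set $\hat K_{i+1}=[\hat G_T(\hat P_i)]_{uu}^{-1}[\hat G_T(\hat P_i)]_{ux}$, increase $i$, and return to Step 2.

The error polynomial $e_P=\hat p-g_P-\operatorname{tr}(C^\top PC)$ satisfies
$$\int_0^Tfe_P\,dt=\int_0^Tf\,dM^P\qquad(\deg f\le2).\tag{2}$$
Hence $\mathcal E_T=\hat G_T-G$ is a linear map of $P$ that does not involve $Q$ or $R$.

**Lemma 1.** Let $V=1+x^\top P_1x+\kappa_0|\nu|^2$, with $\kappa_0$ large. The process $v$ has a unique invariant law $\mu$. This law has a positive density, is symmetric under $v\mapsto-v$, and satisfies $\mu(V^{1+\delta_0})<\infty$ for some $\delta_0>0$. Moreover,
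$$|\mathbb E_vf(v(t))-\mu(f)|\le\kappa e^{-ct}V(v)\sup(|f|/V),\tag{3}$$
$$\mathbb E_\mu[x\mid\nu]=\Gamma\nu,\qquad\Gamma:=(I-A_1)^{-1}B.\tag{4}$$

*Proof.* Young's inequality gives $\mathscr GV^p\le\kappa-cV^p$ for $p=1$, and hence for $p$ slightly above one. Since (1) is elliptic, the existence, positivity and moment statements and (3) follow from the Foster–Lyapunov criteria [8, Theorems 4.2 and 6.1]. Changing the signs of $v,w_3,w_4$ preserves (1), which gives the symmetry.

In stationarity, the mean of $x(0)$ given the whole path of $\nu$ is $\int_0^\infty e^{A_1s}B\nu(-s)ds$. Since $\mathbb E[\nu(-s)\mid\nu(0)]=e^{-s}\nu(0)$, (4) follows. ∎

By (3), $v$ can be coupled to a stationary copy so that the two paths eventually agree. Shift-invariant events therefore have probability zero or one, independently of the initial law. Also, the path visits every open set, so Step 1 has a unique solution for all large $T$.

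To define the tail index, let $\Phi(t)$ be the fundamental matrix and $\mathscr G_0$ the generator of
$$dX=A_1X\,dt+\sum_lH_lX\,d\omega_l.\tag{5}$$
Put $H_0=A_1-\frac12\sum_lH_l^2$. Let $\mathfrak h$ be the smallest matrix Lie algebra that contains $H_1,\dots,H_q$ and is closed under brackets with $H_0$.

**Assumption 2.** $\mathfrak h\xi+\mathbb R\xi=\mathbb R^n$ for every $\xi\ne0$.

This is Hörmander's condition for the direction of $X$. It always holds for $n=1$, and it holds generically for every $n$ as soon as one state-dependent noise is present.

**Fact 1** ([9]). Under Assumption 2, $\Lambda(p)=\lim_{t\to\infty}t^{-1}\log\mathbb E|\Phi(t)\xi|^p$ is finite, convex in $p$, and independent of $\xi\ne0$. For each $p$ there is a smooth positive function $h_p$ on $\mathbb R^n\setminus\{0\}$, homogeneous of degree $p$, with $\mathscr G_0h_p=\Lambda(p)h_p$.

The *tail index* is $\alpha=\sup\{p:\Lambda(p)<0\}$. Admissibility means $\Lambda(2)<0$, so $\alpha>2$. If $\alpha$ is finite, then $\Lambda$ is negative on $(0,\alpha)$, zero at $\alpha$, and positive beyond. For $n=1$ we have $\alpha=1-2A_1/\eta$, where $\eta=\sum_lH_l^2$.

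## III. Asymptotics of the Least-Squares Step

The first result does not need Assumption 2. Its sufficiency part is essentially in [1]. The proof is in Appendix B.

**Theorem 1.** If $\mu(|v|^4)<\infty$, then $\mathcal E_T\to0$ almost surely. If $\mu(|v|^4)=\infty$, then $\Pr\{\mathcal E_T(P_1)\to0\}=0$.

To describe the error, decompose it uniquely as
$$\hat g_P-g_P=x^\top\Delta_T(P)x+\nu^\top L_T(P)(x-\Gamma\nu)+\nu^\top\Theta_T(P)\nu,\tag{6}$$
where $\Delta_T,L_T,\Theta_T$ are linear maps into $\mathbb S^n$, $\mathbb R^{m\times n}$ and $\mathbb S^m$. Define
$$\mathcal D_lP=PH_l+H_l^\top P,\qquad\mathcal N=\bigcap_{l=1}^q\ker\mathcal D_l.$$
If $\alpha<\infty$, then $P_1\notin\mathcal N$. Otherwise $X^\top P_1X$ would have no martingale part along (5), and would decay exponentially at a deterministic rate.

**Theorem 2.** Let Assumption 2 hold and let $\alpha<4$.

(i) $\Delta_T=O_p(1)$. There is a constant $c_0>0$ such that, for every limit point $\Delta$, almost surely $|\Delta|\ge c_0$, $\Delta$ vanishes on $\mathcal N$, and $\mathcal L+\Delta$ is Hurwitz. If $n=1$, then $\mathcal L+\Delta=-2\eta$.

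(ii) If $\alpha>3$, then $L_T$ and $\Theta_T$ are $O_p(1)$.

(iii) If $\alpha<3$, put $\lambda_T=T^{3/\alpha-1}$. Then $\Theta_T$ and $L_T/\lambda_T$ are $O_p(1)$. Every limit point $(\Delta,L)$ of $(\Delta_T,L_T/\lambda_T)$ has two properties:

- (a) If $P\notin\mathcal N$ is a measurable function of $\Delta$, then $L(P)$ has a density on $\mathbb R^{m\times n}$.
- (b) If a subspace $\mathcal W\subset\mathbb S^n$ of dimension at most $mn$ is a measurable function of $\Delta$, then $\mathcal W\cap\ker L\subset\mathcal N$ almost surely.

The proof is in Appendix C. By (i) and (ii), $|\mathcal E_T|$ is of exact order one in probability when $3<\alpha<4$. By (iii) with $P=P_1$, it is of exact order $T^{3/\alpha-1}$ when $2<\alpha<3$.

**Remark 1.** The first policy evaluation solves $\dot P=(\mathcal L+\Delta_T)P+Q_1$. By (i), this equation is stable with probability tending to one, so its behavior gives no warning of the failure. For $n=1$ its equilibrium tends in probability to $\frac{\alpha-2}{2}P_1$.

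## IV. Convergence Analysis of OLSbPI Below Tail Index Three

In this section Assumption 2 holds and $2<\alpha<3$. The iterates are functions of $(\Delta_T,L_T,\Theta_T)$. By tightness and Skorokhod's theorem, each proof may therefore work along a subsequence on which
$$(\Delta_T,L_T/\lambda_T,\Theta_T)\to(\Delta,L,\Theta)\quad\text{almost surely}.\tag{7}$$

### A. The First Policy Improvement

**Theorem 3.** Let $B$ have full column rank. As $T,s_f\to\infty$, at any relative rate,
$$\operatorname{tr}\big[(K_1-\hat K_2)\Gamma\big]\to m/2\quad\text{in probability}.$$
In particular, if $m=1$, then
$$\det(I-A+B\hat K_2)\to\tfrac12\det(I-A+BK_1)\quad\text{in probability}.\tag{8}$$

*Proof.* Since $\mathcal L+\Delta$ is Hurwitz, $\hat P_1\to\bar P=-(\mathcal L+\Delta)^{-1}Q_1$. If $\bar P$ belonged to $\mathcal N$, then $\Delta\bar P=0$ and so $\bar P=P_1$, a contradiction. By Theorem 2(iii), $\ell=L(\bar P)$ has a density. So does $W=\ell\Gamma$, and $W+W^\top$ is almost surely invertible.

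By (6), $\lambda_T^{-1}\hat g_{\hat P_1}\to\nu^\top\ell(x-\Gamma\nu)$. The improved policy $\nu=(K_1-\hat K_2)x$ is the stationary point of $\hat g_{\hat P_1}$ in $\nu$. Hence
$$K_1-\hat K_2\to(W+W^\top)^{-1}\ell.$$
The traces of $(W+W^\top)^{-1}W$ and $(W+W^\top)^{-1}W^\top$ are equal and sum to $m$, which proves the first claim. For $m=1$, use
$$\det(I-A+B\hat K_2)=\det(I-A_1)\big(1-(K_1-\hat K_2)\Gamma\big).\qquad∎$$

**Corollary 1.** If $m=1$ and $\det(I-A_1)<2$, then, with probability tending to one, $A-B\hat K_2$ has an eigenvalue with positive real part.

*Proof.* A real matrix $Y$ with no such eigenvalue has $\det(I-Y)\ge1$. ∎

**Remark 2.** The limit (8) does not involve $Q$, $R$, $C$ or $\sigma_u$. The point $s=1$ is the mirror image of the pole of the exploration filter. Multiplying $A,B$ by $\epsilon$ and $D_j,F_k$ by $\sqrt\epsilon$ preserves $\alpha$ and $K^*$, while $\det(I-\epsilon A_1)\to1$ as $\epsilon\to0$. Thus Corollary 1 applies to every single-input plant of this section that is slow enough relative to the exploration noise.

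### B. Later Iterations

We next ask whether further iterations repair the error. Call $K'$ a *successor* of $K$ if, for some $P\in\mathbb S^n$,
$$[I,-K^\top]\hat G_T(P)[I,-K^\top]^\top=0,\qquad[\hat G_T(P)]_{uu}K'=[\hat G_T(P)]_{ux}.\tag{9}$$
This is one iteration of Procedure 1 with the evaluation solved to equilibrium. Let $d_T$ be the infimum of $|K-K^*|+|K'-K^*|$ over all such pairs.

**Theorem 4.** Let $m=1$, $n\ge2$ and $\mathcal N\cap\operatorname{span}\{P_1,P^*\}=\{0\}$. Then
$$\lim_{\epsilon\downarrow0}\limsup_{T\to\infty}\Pr\{d_T<\epsilon\}=0.$$

So, with high probability, this iteration cannot stay near $K^*$ for even two consecutive steps. The condition on $\mathcal N$ holds if $K_1=K^*$. It also holds generically, since $\mathcal N=\{0\}$ whenever some $H_l$ has no eigenvalue in common with $-H_l$.

*Proof.* Suppose the claim fails. Then, along a subsequence satisfying (7), there is an event of positive probability on which (9) has solutions with $K,K'\to K^*$ along a further subsequence. Fix such an outcome.

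Put $J=K_1-K$, $J'=K_1-K'$, $J_*=K_1-K^*$ and $\rho=[\hat G_T(P)]_{uu}$. Completing the square in (9) gives
$$\hat g_P(x,\nu)=\rho\big[(\nu-J'x)^2-((J-J')x)^2\big].\tag{10}$$
At $(x,\nu)=(\Gamma,0)$ and $(\Gamma,1)$, the $L_T$ term of (6) vanishes. The two corresponding brackets in (10) sum to at least $1/2-o(1)$. Hence $\rho=O(1+|P|)$. Comparing the $\nu x$ and $xx$ coefficients in (10) now gives
$$L_T(P)=O(1+|P|),\qquad(\mathcal L+\Delta_T)P+Q_1=\rho\big(J_*^\top J_*+o(1)\big).$$

Since $Q_1$ has rank $n\ge2$, $P$ stays away from zero. Any accumulation point $\bar P$ of $P/|P|$ therefore satisfies
$$L(\bar P)=0,\qquad\bar P\in(\mathcal L+\Delta)^{-1}\operatorname{span}\{Q_1,J_*^\top J_*\}.$$
By property (b), $\bar P\in\mathcal N$, and so $\Delta\bar P=0$. The Riccati equation gives $\mathcal L(P^*-P_1)=[G(P^*)]_{uu}J_*^\top J_*$. It follows that $\bar P\in\operatorname{span}\{P_1,P^*\}$, contradicting the hypothesis. ∎

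For scalar plants, all iterates of Procedure 1 itself can be located. Parametrize gains by $z(K)=(K_1-K)\Gamma$, and put
$$\varrho(z)=Q+R(K_1-z/\Gamma)^2,\qquad z_\infty=\frac{\sqrt{\varrho(0)}}{\sqrt{\varrho(0)}+\sqrt{\varrho(1)}}.$$
Let $\mathcal I\subset(0,1)$ be the closed interval with endpoints $1/2$ and $z_\infty$.

**Theorem 5.** Let $n=m=1$ and $T,s_f\to\infty$.

(i) $\sup_{i\ge2}\operatorname{dist}(z(\hat K_i),\mathcal I)\to0$ in probability.

(ii) Suppose all $F_k=0$. With probability tending to one, every $\hat K_i$ with $i\ge2$ is inadmissible or satisfies $B\hat K_i<0$. In particular, all of them are inadmissible if the uncontrolled plant is not mean-square stable.

*Proof.* (i) Here $\mathcal N=\{0\}$, so $\gamma_T=L_T(1)/\Gamma$ tends to $+\infty$ or to $-\infty$ under (7). By (6),
$$\hat g_P(1,z/\Gamma)=\varrho(z)+\gamma_TP\,\pi_T(z),$$
where the quadratic $\pi_T$ tends to $z(1-z)$. Write $z_i=z(\hat K_i)$. Theorem 3 gives $z_2\to1/2$.

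Let $z_i$ lie in a compact neighborhood of $\mathcal I$ inside $(0,1)$. Step 2 yields
$$\gamma_T\hat P_i=\frac{\varrho(z_i)}{\pi_T(z_i)}\big(e^{\gamma_T\pi_T(z_i)s_f}-1\big),$$
and $z_{i+1}$ is the stationary point of $\varrho+\gamma_T\hat P_i\pi_T$. If $\gamma_T\to+\infty$, then $\gamma_T\hat P_i\to\infty$ and $z_{i+1}=1/2+o(1)$. If $\gamma_T\to-\infty$, the exponential vanishes, and differentiation gives
$$z_{i+1}=\frac{2\varrho(0)+s_i}{2(\varrho(0)+\varrho(1)+s_i)}+o(1),\qquad s_i=\varrho(1)\frac{z_i}{1-z_i}+\varrho(0)\frac{1-z_i}{z_i}.$$
We have $s_i\ge2\sqrt{\varrho(0)\varrho(1)}$. Over this range of $s_i$, the fraction moves monotonically from $z_\infty$ to $1/2$. Both error terms are uniform over the neighborhood, so induction proves (i).

(ii) The closed-loop drift is $A_1+z(1-A_1)$, and admissibility means that twice this drift plus $\eta$ is negative. At $z=1/2$ that quantity equals $1+(3-\alpha)\eta/2>0$. Thus there is a $z_0<1/2$ such that every $z\ge z_0$ is inadmissible. Also, $BK<0$ exactly when $z>k:=K_1\Gamma$.

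If $k\ge1/2$, then $\varrho(0)\ge\varrho(1)$ and $\min\mathcal I=1/2>z_0$. If $k<1/2$, then $\min\mathcal I>k$. This is clear for $k\le0$, and for $0<k<1/2$ it follows from $\varrho(0)/\varrho(1)>k^2/(1-k)^2$. Now apply (i). ∎

## V. An Example

Take
$$dx=(-0.35x+u)dt+x\,dw_1+dw_3,\qquad Q=0.04,\quad R=1.$$
A gain is admissible exactly when $K>0.15$. The Riccati equation is $0.04+0.3P-P^2=0$, so $K^*=P^*=0.4$.

Start OLSbPI at the optimum, $K_1=0.4$. Then $A_1=-0.75$, $\alpha=2.5$ and $\Gamma=4/7$. The estimation error grows like $T^{1/5}$. In probability, the first evaluation tends to $0.1$ instead of $0.4$, and
$$\hat K_2\to0.4-7/8=-0.475.$$
Here $z_\infty\approx0.247$, so all later gains approach an interval with endpoints $-0.475$ and about $-0.032$. With probability tending to one, none of them is admissible. These values are computed from the theorems, and since $T^{1/5}$ grows slowly, observing them may require long trajectories.

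## VI. Conclusion

A finite fourth moment is exactly what the least-squares step of OLSbPI needs for almost sure consistency. Below tail index three, more data make the estimate worse, and the policy update obeys a law set by the exploration filter. Reducing the weight of large observations, as in [6], [10], is the standard statistical remedy and is not studied here. We have not determined the limiting gains for $3\le\alpha\le4$, or the later iterates for several inputs. For $n\ge2$, our result on later iterates concerns evaluation solved to equilibrium.

## Appendix A. Auxiliary Results

Put $U=V^2$ and $S_T=\int_0^TU\,dt\ge T$. The first lemma is a diffusion analogue of a theorem of Kesten on independent summands with infinite mean [11].

**Lemma 2.** If $U(v(T))/S_T\to0$ almost surely, then $\mu(U)<\infty$.

*Proof.* Work in stationarity and suppose $\mu(U)=\infty$. For $k\ge0$ define
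$$I_k=\mathbf 1\{2^k\le U<2^{k+1}\},\quad b_k=2^k\mu(I_k),\quad m_k=\sum_{j\le k}b_j,\quad p_k=\frac{b_k}{m_k},\quad T_k=\frac{2^k}{m_k}.$$
Since $m_k\to\infty$, we have $\sum p_k=\infty$. Call $k$ a *record* if $2^{k/4}b_k\ge2^{j/4}b_j$ for all $j\le k$. If $k'$ is the last record not exceeding $k$, then $p_k\le2^{(k'-k)/4}p_{k'}$. So $\sum p_k$ also diverges over records.

By (3), for bounded $f,g\ge0$ and $t\ge0$,
$$\operatorname{Cov}\big(f(v(0)),g(v(t))\big)\le\kappa e^{-ct}\mu(fV)\sup(g/V).\tag{11}$$
Let $O_k=\int_0^{T_k}I_k\,dt$, so that $\mathbb EO_k=p_k$. Applying (11) to both time orders gives
$$\operatorname{Cov}(O_j,O_k)\le\kappa2^{(j-k)/2}(p_j+p_km_k/m_j),\qquad j\le k.\tag{12}$$
In particular, $\mathbb EO_k^2\le\kappa p_k$.

Let $Z_k=\int_0^{T_k}U\mathbf 1\{U<2^k\}dt$. Then $\mathbb EZ_k\le2^{k+1}$. At a record, (11) gives
$$\operatorname{Var}Z_k\le\kappa T_k2^{k/2}\sum_{j<k}2^{j/2}b_j\le\kappa4^kp_k.$$
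Put $O_k'=O_k\mathbf 1\{Z_k\le\kappa_12^k\}$. By the Chebyshev and Cauchy–Schwarz inequalities, a large fixed $\kappa_1$ ensures $\mathbb EO_k'\ge p_k/2$ at every record.

We claim that $O_k'>0$ infinitely often with positive probability. If $p_k\not\to0$ along records, this follows from $\Pr\{O_k'>0\}\ge(\mathbb EO_k')^2/\mathbb EO_k^2\ge cp_k$.

Otherwise $p_k\to0$ along all integers, so $m_k/m_j\le\kappa2^{(k-j)/4}$. Sum $O_k'$ over an arbitrarily late finite set of records with $p:=\sum p_k\ge1$. The sum has mean at least $p/2$ and, by (12), second moment at most $p^2+\kappa p$. It is positive with probability at least $c$, which proves the claim.

When $O_k'>0$ and $2^k>U(v(0))$, the first time $t$ at which $U=2^k$ satisfies $S_t\le Z_k\le\kappa_1U(v(t))$. These times tend to infinity, contradicting the hypothesis. ∎

The next proof uses the functions $h_p$ as Lyapunov functions, in the manner of [12].

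**Lemma 3.** Let Assumption 2 hold with $\alpha<\infty$. Put $a=T^{1/\alpha}$ and $\tau_r=\inf\{t:|x(t)|\ge r\}$. Then:

(i) $\mu(|x|^p)<\infty$ for $0<p<\alpha$, and $\sup_{t\le T}|x|=O_p(a)$.

(ii) $\limsup_T\Pr\{\tau_{\epsilon a}>T-1\}\le\kappa\epsilon^\alpha$ for every $\epsilon>0$.

(iii) $\int_0^T|x|^p(1+|\nu|^2)dt=O_p(a^p)$ for every $p>\alpha$.

*Proof.* For $p>2$, $h_p$ extends to a $C^2$ function on $\mathbb R^n$, and
$$\mathscr Gh_p=\Lambda(p)h_p+O\big(|x|^{p-1}|\nu|+|x|^{p-2}(1+|\nu|^2)\big).\tag{13}$$

(i) Take $\max(2,\alpha-1)<p<\alpha$ and $Z=h_p+|\nu|^k$, with $k$ a large even integer. Young's inequality gives
$$\mathscr GZ+|\mathscr Gh_\alpha|\le\kappa-c(|x|^p+|\nu|^k).\tag{14}$$
This implies $\mu(|x|^p)<\infty$. It also gives $\mathscr G(h_\alpha+Z)\le\kappa$, so $\Pr\{\tau_r\le T\}\le\kappa(1+T)r^{-\alpha}$.

(ii) By (14), $f=h_\alpha-Z$ satisfies $\mathscr Gf\ge1$ outside a compact set. Let $f_0$ be the maximum of $f$ on that set. Choose a smooth convex $\chi$ that vanishes below $f_0$ and has slope one above $f_0+1$. Then $\mathscr G\chi(f)\ge\mathbf 1_{\mathcal O}$, where $\mathcal O=\{f>f_0+1\}$ is open and nonempty.

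Since $0\le\chi(f)\le\kappa(1+|x|^\alpha)$, Dynkin's formula gives $\mathbb E\int_0^{\tau_r}\mathbf 1_{\mathcal O}dt\le\kappa r^\alpha$ for large $r$. On the other hand, $T^{-1}\int_0^{T-1}\mathbf 1_{\mathcal O}dt\to\mu(\mathcal O)>0$. Markov's inequality proves (ii).

(iii) First take $p>\alpha$ with $\Lambda(p)<2$, and let $f=h_p(x)(\kappa_1-|\nu|^2)$. The part of $\mathscr Gf$ of degree $p$ in $x$ is
$$h_p\big[\kappa_1\Lambda(p)-m\sigma_u^2+(2-\Lambda(p))|\nu|^2\big].$$
For large $\kappa_1$ and $k$, (13) therefore gives $\mathscr Gf\ge c|x|^p(1+|\nu|^2)-\kappa(1+|\nu|^k)$. As $f\le\kappa|x|^p$, for large $r$ we obtain
$$\mathbb E\int_0^{T\wedge\tau_r}|x|^p(1+|\nu|^2)dt\le\kappa(r^p+T).$$
Take $r$ to be a large multiple of $a$ and use (i). Larger exponents follow from $\sup_{t\le T}|x|=O_p(a)$. ∎

**Lemma 4.** Let Assumption 2 hold and let $\xi\ne0$. Almost surely, no nonzero homogeneous polynomial vanishes on the whole path $X(t)=\Phi(t)\xi$, $0\le t\le1$.

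*Proof.* Fix a degree, and let $\mathcal V$ be the random space of forms of that degree that vanish on the path. Write $\partial_Hf=\nabla f\cdot Hx$. Along a suitable fixed sequence of partitions, the stochastic integrals and covariations in Itô's formula are almost sure limits of Riemann sums for every monomial. By linearity, this holds for all forms outside one null set.

Let $f\in\mathcal V$. The covariation of $f(X)$ with $\omega_l$ is zero, so $\partial_{H_l}f\in\mathcal V$ for $l\ge1$. Itô's formula then gives $\mathscr G_0f\in\mathcal V$, and hence
$$\partial_{H_0}f=\mathscr G_0f-\tfrac12\sum_l\partial_{H_l}^2f\in\mathcal V.$$
Thus $\mathcal V$ is invariant under $\partial_H$, and under composition with $e^H$, for all $H\in\mathfrak h$. So $f$ vanishes at all points $se^{Y_1}\cdots e^{Y_{n-1}}\xi$ with $s\in\mathbb R$ and $Y_j\in\mathfrak h$. By Assumption 2 these points cover a neighborhood of $\xi$, and $f=0$. ∎

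## Appendix B. Proof of Theorem 1

*Sufficiency.* Let $\mu(U)<\infty$. The Gram matrix in (2), divided by $T$, converges to a matrix that is positive definite because $\mu$ has a density. In stationarity, $\mathbb E\sup_{t\le1}U<\infty$. By the Burkholder–Davis–Gundy inequality, the unit-time increments of $\int f\,dM^P$ are integrable and centered. The ergodic theorem makes the right side of (2) $o(T)$, so $\mathcal E_T\to0$.

*Necessity.* Suppose that $\mathcal E_T(P_1)\to0$ with positive probability. Put
$$\varphi=x^\top P_1x,\qquad M=M^{P_1},\qquad N_T=\int_0^T\varphi\,dM.$$
Write $dM=\beta(v)^\top dW$, where $W$ collects all the Brownian motions. Then $\beta$ is a polynomial of degree at most two, and $|\beta|^2\le\kappa\varphi V$.

*Step 1: $N_T=o(S_T)$ almost surely.* Write $e_{P_1}=e'+e''$, with $e'$ a quadratic form and $e''$ affine. Let $\|\cdot\|_T$ be the $L^2[0,T]$ norm along the path. On the event of convergence, $\|e'\|_T=o(\sqrt{S_T})$.

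The Gram matrix of $(1,v)$, divided by $T$, has a positive definite limit. Taking $f=e''$ in (2) thus gives, eventually,
$$\|e''\|_T\le\|e'\|_T+\kappa T^{-1/2}\Big|\int_0^T(1,v)\,dM\Big|.$$
In stationarity $\mathbb E\sup_{t\le1}V^{1+\delta_0}<\infty$, so the Borel–Cantelli lemma gives $\sup_{t\le T}V=O(T^{1/(1+\delta_0)})$. The last martingale therefore has quadratic variation $O(S_TT^{1/(1+\delta_0)})$, and $S_T=O(T^3)$. By the law of the iterated logarithm, it is $o(\sqrt{TS_T})$.

Hence $\|e_{P_1}\|_T=o(\sqrt{S_T})$, and (2) with $f=\varphi$ gives $N_T=o(S_T)$. This event is shift-invariant and has positive probability, so it has probability one.

*Step 2: for each $\delta>0$, almost surely $|\beta|^2<\delta(U+S_t)$ for all large $t$.* Let $\tau$ be the first violation after time $t_0$. At time $\tau$, the bound $|\beta|^2\le\kappa\varphi V$ implies
$$S_\tau\le\kappa U_\tau/\delta,\qquad\varphi_\tau|\beta_\tau|\ge c\delta^{3/2}U_\tau.$$
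Condition on $\mathcal F_\tau$ and let $h\le1$. By the moment estimates for linear equations, $N_{\tau+h}-N_\tau$ differs from the Gaussian variable $\varphi_\tau\beta_\tau^\top(W_{\tau+h}-W_\tau)$ by at most $\kappa hU_\tau$ in $L^2$. Also, $S_{\tau+h}-S_\tau$ has mean at most $\kappa hU_\tau$.

The Gaussian variable has standard deviation at least $c\delta^{3/2}\sqrt h\,U_\tau$. For small $h=h(\delta)$, we thus have $|N_{\tau+h}-N_\tau|\ge2c_\delta S_{\tau+h}$ with conditional probability at least $1/2$, where $c_\delta>0$. Consequently,
$$\Pr\{\tau<\infty\}\le2\Pr\Big\{\sup_{t\ge t_0}|N_t|/S_t\ge c_\delta\Big\}.$$
By Step 1, the right side tends to zero as $t_0\to\infty$.

*Step 3.* Itô's formula gives $d\varphi^2=(2\varphi\mathscr G\varphi+|\beta|^2)dt+2\,dN$. Moreover,
$$2\varphi\mathscr G\varphi\le-c\varphi^2+\kappa(1+|\nu|^4),\qquad U\le\kappa(\varphi^2+1+|\nu|^4).$$
For small $\delta$ and large $t$, Step 2 yields
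$$d\varphi^2\le\big[-c\varphi^2+\kappa(1+|\nu|^4)+\delta S_t\big]dt+2\,dN,$$
with $c,\kappa$ independent of $\delta$. Integration by parts gives
$$\Big|\int_0^Te^{-c(T-t)}dN\Big|\le2\sup_{t\le T}|N_t|=o(S_T).$$
Also $\sup_{t\le T}|\nu|=O(\sqrt{\log T})$. Variation of constants now gives $\limsup_TU(v(T))/S_T\le\kappa\delta$. Since $\delta$ is arbitrary, Lemma 2 shows that $\mu(U)<\infty$. ∎

## Appendix C. Proof of Theorem 2

Put $a=T^{1/\alpha}$ and $\bar x=x-\Gamma\nu$. We repeatedly use the fact that a continuous local martingale starting at zero is $O_p(b)$ if its quadratic variation is $O_p(b^2)$.

*Step 1: a time window in which the state is large.* Fix $\epsilon>0$, and put $\tau=\tau_{\epsilon a}\wedge(T-1)$ and $\xi_T=x(\tau)/a$. For large $T$ we have $|\xi_T|\le\epsilon$. By Lemma 3, equality holds with probability at least $1-\kappa\epsilon^\alpha-o(1)$.

Restart the Brownian motions at $\tau$. On $[0,1]$, let $\Phi$ be the corresponding fundamental matrix, and let $v^0=(x^0,\nu^0)$ solve (1) from zero. By linearity,
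$$\nu(\tau+t)=e^{-t}\nu(\tau)+\nu^0(t),\qquad x(\tau+t)/a=X(t)+\varepsilon_T(t),\qquad X(t)=\Phi(t)\xi_T.\tag{15}$$
Given $\mathcal F_\tau$, every $L^p$ norm of $\sup_t|\varepsilon_T|$ is $O((1+|\nu(\tau)|)/a)$. Also $|\nu(\tau)|=O_p(\sqrt{\log T})$. So $\varepsilon_T$ contributes $o_p(1)$ to all the normalized window integrals below.

Define the bilinear forms
$$\Psi_T(S,P)=a^{-4}\int_0^T(x^\top Sx)(x^\top Px)dt,\qquad N_T(S,P)=a^{-4}\int_0^Tx^\top Sx\,dM^P.$$
Both are $O_p(1)$ by Lemma 3. Since $\xi_T$ is independent of $\Phi$, Lemma 4 applies to any limit point of $(\xi_T,\Phi)$. The window alone thus makes any limit point of $\Psi_T$ positive definite with probability at least $1-\kappa\epsilon^\alpha$. As $\epsilon$ is arbitrary, $\Psi_T^{-1}=O_p(1)$.

*Step 2: the normal equations.* Split the regressors into $\phi_1$, the quadratic monomials in $x$; $\phi_2=(\bar x\otimes\nu,\bar x)$; and $\phi_3$, the monomials in $\nu$ of degree at most two. Put $\phi_0=(\phi_2,\phi_3)$ and
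$$\mathsf G_{ij}=\int_0^T\phi_i\phi_j^\top dt,\qquad\mathsf s_i=\int_0^T\phi_i\,dM^P.$$
Let $e_i$ be the corresponding coefficient blocks of $e_P$.

By Lemma 1, $\mathsf G_{00}/T$ has a finite positive definite limit. By Lemma 3, $\mathsf s_0=O_p(a^3)$ and $\mathsf G_{10}=O_p(a^p)$. Here we take $p=3$ if $\alpha<3$, and $\alpha<p<2+\alpha/2$ otherwise. In both cases $a^{2p}/T=o(a^4)$. Eliminating $e_0$ from (2) therefore gives $\Delta_T=O_p(1)$ and
$$\Psi_T(S,\Delta_TP)=N_T(S,P)+o_p(1),\qquad e_0=\mathsf G_{00}^{-1}(\mathsf s_0-\mathsf G_{01}e_1).\tag{16}$$
If $\alpha>3$, then $a^3=o(T)$, and $\mathsf G_{01}=O(T)$ by the ergodic theorem. This proves (ii).

If $\alpha<3$, then (16) gives $e_0=O_p(\lambda_T)$. Consider the third block of (2),
$$\mathsf G_{33}e_3=\mathsf s_3-\mathsf G_{31}e_1-\mathsf G_{32}e_2.$$
We have $\mathsf s_3=O_p(a^2\log T)=o_p(T)$ and $\mathsf G_{31}=O(T)$. By (4), the entries of $\phi_3\phi_2^\top$ have mean zero under $\mu$. They lie in $L^{2+\delta}(\mu)$ for some $\delta>0$, and (3) implies exponential strong mixing. Their autocovariances are therefore integrable, so $\mathsf G_{32}=O_p(\sqrt T)$. Since $\lambda_T=o(\sqrt T)$, we conclude that $e_3$, and hence $\Theta_T$, is $O_p(1)$.

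By the symmetry of $\mu$, the limit of $\mathsf G_{22}/T$ is block diagonal. Its first block is $\Omega=\mu\big((\bar x\otimes\nu)(\bar x\otimes\nu)^\top\big)>0$. The second block of (2) thus gives
$$\operatorname{vec}L_T(P)/\lambda_T=\Omega^{-1}\operatorname{vec}Y_T(P,\Delta_TP)+o_p(1),\tag{17}$$
where
$$Y_T(P,S)=a^{-3}\int_0^T\nu\bar x^\top\big(dM^P-x^\top Sx\,dt\big)=O_p(1).$$

*Step 3: proof of (i).* Let $(\Psi,N,\Delta)$ be a joint limit point, so that $N(S,P)=\Psi(S,\Delta P)$. For $P\in\mathcal N$ we have $d\langle M^P\rangle\le\kappa|x|^2(1+|\nu|^2)dt$. Then $N_T(\cdot,P)=O_p(1/a)$, and so $\Delta P=0$.

Apply Itô's formula to $(x^\top Px)^2$ and divide by $a^4$. The boundary terms vanish in the limit because $x(T)$ is tight. The drift terms of degree below four in $x$ vanish by Lemma 3. What remains is
$$2\Psi\big(P,(\mathcal L+\Delta)P\big)=-\sum_l\Psi(\mathcal D_lP,\mathcal D_lP).\tag{18}$$
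Apply (18) to the real and imaginary parts of an eigenvector of $\mathcal L+\Delta$, and add. If the eigenvalue has nonnegative real part, both parts lie in $\mathcal N$. It is then an eigenvalue of $\mathcal L$, which is impossible. Hence $\mathcal L+\Delta$ is Hurwitz. For $n=1$, (18) reads $\mathcal L+\Delta=-2\eta$.

By Fact 1, the quartic forms $e^{-\Lambda(4)t}\mathbb E|\Phi(t)x|^4$ lie between $c|x|^4$ and $\kappa|x|^4$ for all $t$. An accumulation point of their time averages is a quartic form $f\ge c|x|^4$ with $\mathscr G_0f=\Lambda(4)f$. Write $f=\sum_j(x^\top S_jx)(x^\top S_j'x)$. The same Itô argument gives
$$\Lambda(4)\sum_j\Psi(S_j,S_j')=-\sum_j\big[\Psi(S_j,\Delta S_j')+\Psi(S_j',\Delta S_j)\big].$$
The left side is at least $c\Lambda(4)|\Psi|$, and the right side is at most $\kappa|\Psi||\Delta|$. Since $\Lambda(4)>0$, we obtain $|\Delta|\ge c_0$.

*Step 4: a Gaussian component of $L$.* Let $\alpha<3$. Let $\mathcal F^*$ be generated by $\mathcal F_\tau$, the increments of $\omega$ in the window, the endpoint $v^0(1)$, and all Brownian increments after $\tau+1$. The path outside the window is $\mathcal F^*$-measurable, and so is $X$. Define
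$$I_T(P,S)=\int_0^1\nu^0X^\top dZ,\qquad dZ=\sum_lX^\top(\mathcal D_lP)X\,d\omega_l-X^\top SX\,dt.$$
By (15) and (16), $(\Delta_T,Y_T-I_T)$ differs by $o_p(1)$ from an $\mathcal F^*$-measurable variable.

Now $I_T$ is a polynomial in $(\xi_T,P,S)$, and its coefficient vector $\mathsf j$ depends only on the noise in the window. Given $\omega$, integration by parts expresses $(\mathsf j,v^0(1))$ through Wiener integrals in $(w_3,w_4)$. This pair is therefore conditionally Gaussian. On an enlarged space we can write $\mathsf j=\mathsf m+\mathsf C\mathsf g$, where $(\mathsf m,\mathsf C)$ is a function of $(\omega,v^0(1))$ and $\mathsf g\in\mathbb R^d$ is standard Gaussian and independent of $\mathcal F^*$.

The law of $(\omega,\mathsf m,\mathsf C)$ does not depend on $T$, and this triple is independent of $\xi_T$. Pass to a joint limit point, with $\xi_T\to\xi$. The independence relations are preserved. By (17), after conditioning on the limits of the $\mathcal F^*$-measurable variables, $\Delta$ is fixed and $L$ is an affine function of $\mathsf g$.

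We claim that, almost surely on $\{\xi\ne0\}$, the map $\mathsf g\mapsto L(P)$ is onto for every $P\notin\mathcal N$. Otherwise there are $P\notin\mathcal N$, $S$, and a nonzero $\Xi\in\mathbb R^{m\times n}$ such that
$$\int_0^1(\nu^0)^\top\Xi X\,dZ=\sigma_u\int_0^1k(s)^\top dw_4(s),\qquad k(s)=\int_s^1e^{s-t}\Xi X\,dZ,$$
has zero variance given $(\omega,v^0(1))$. By multilinearity, these integrals are defined for all $(P,S,\Xi)$ outside one null set.

Given $\omega$, this variable must then equal $c_1^\top x^0(1)+c_2^\top\nu^0(1)$ for some vectors $c_1,c_2$. The $w_3$ integrand of that expression is $c_1^\top\Phi(1)\Phi(s)^{-1}C$. It must vanish, and $CC^\top>0$ forces $c_1=0$.

Consequently $k(s)=e^{s-1}c_2$, so $\int_s^1e^{-t}\Xi X\,dZ$ is constant in $s$. Its quadratic variation is zero. Hence $\Xi x\,\big(x^\top(\mathcal D_lP)x\big)$ vanishes along $X$ for every $l$. Some component of one of these cubic forms is nonzero, contradicting Lemma 4. This proves the claim.

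*Step 5: proof of (a) and (b).* Keep the same conditioning, with $\xi\ne0$. In (a), $P$ is then fixed, and $L(P)$ is a nondegenerate Gaussian matrix.

In (b), let $\mathcal S$ be the set of unit vectors of $\mathcal W$ outside $\mathcal N$. It is empty or a manifold of dimension at most $mn-1$. By the claim, $(P,\mathsf g)\mapsto L(P)$ is a submersion on $\mathcal S\times\mathbb R^d$. Its zero set has dimension at most $d-1$, so its projection to $\mathbb R^d$ has measure zero.

Thus $L(P)$ lies in a given null set, or (b) fails, with probability at most $\Pr\{\xi=0\}\le\kappa\epsilon^\alpha$. The law of $(\Delta,L)$ does not depend on $\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
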